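\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Sharp Sampling Threshold for Learning\\ Tanh Neural Networks with Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grohs and Tr\"odler (2026) proved that $\tanh$ networks cannot be learned in $L^p$ from $m$ quantized samples at a rate better than $m^{-1/p}$, for budgets up to roughly $a^{dL/2}$. Here $d$ is the input dimension, $L$ the depth, and $a$ the largest gain of one layer. We extend this range and prove a converse. For $\ell^q$-bounded weights with $q\ge2$, the threshold is $\max\{\sqrt a,\,a/\sqrt d\}^{dL(1+o(1))}$. The base is exact if $q=2$, if $a\le d$, or under a Hadamard condition, and it is correct up to an absolute factor otherwise. Our lower bound has a constant that does not decay with the dimension, and it allows a precision that is doubly exponentially small in the depth. The converse rests on a volume estimate for superlevel sets of deep networks in terms of the singular values of their layers.
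\end{abstract}

\section{Introduction}

A neural network is described by few parameters, yet recovering it from its values can require very many samples. Given a class $U\subset C([0,1]^d)$, we consider algorithms that query an unknown $u\in U$ at $m$ points, possibly adaptively and at random, and return an approximation of $u$. We ask how large $m$ has to be before accurate recovery of a deep network becomes possible.

For ReLU networks this question was studied by Berner, Grohs and Voigtlaender~\cite{BGV}. Consider depth $L$, width $B\ge3d$, and coefficients bounded by $c$ in $\ell^q$, where $q\ge2$ throughout this introduction. One layer can amplify a signal by at most $a:=B^{1-2/q}c$. For $a>1$, the bounds of~\cite{BGV} show that uniform recovery to a fixed accuracy takes $a^{dL(1+o(1))}$ samples.

For $\tanh$ networks the answer depends on the precision of the data. By a theorem of Sontag~\cite{Sontag}, a network with $D$ parameters is determined by $2D+1$ generic exact samples. Grohs and Tr\"odler~\cite{GT2} showed that this identification is Lipschitz stable on compact sets of regular parameters, with a constant depending on the set and on the sample points. In contrast, they proved in~\cite{GT} that learning is hard if values below a threshold $\e_p$ are read as zero. Their lower bound for the $L^p$ error is
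\begin{equation}\label{eq:old}
\frac{c\sqrt{1-a^{-2}}}{4}\Big(\frac{\Omega}{2\sqrt s}\Big)^{s/p}(4m)^{-1/p}
\qquad\text{for}\quad 4m\le (C\xi^{\,j})^{s/2}.
\end{equation}
Here $s\le d$, $j\le L-6$, and the constants $C$, $\Omega\le3/5$ and $\xi<a$ do not depend on $L$. The number $L-j$ has to grow linearly in $\ln(1/\e_p)$. To our knowledge, \eqref{eq:old} is the best known bound. As observed in~\cite{GT}, its range is about the square root of the ReLU range.

We show that the optimal range is in general neither of the two. It is governed by
\[
\gamma:=\max\big\{\sqrt a,\;a/\sqrt d\big\}.
\]
The two terms correspond to two ways of building a narrow bump around a point $y$. Following~\cite{GT}, one can first form a scalar that behaves like $|x-y|^2$ and then amplify it. Each layer then shrinks the radius by $\sqrt a$. Alternatively, one can amplify the vector $x-y$ and square afterwards. The $d$ coordinates then share the weight budget, and orthogonal mixing gives each of them the gain $a/\sqrt d$. The main technical contribution of this paper is a proof that no network localizes faster than the better of these two constructions.

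\begin{theorem}[Simplified main result]\label{thm:simple}
Fix $d\in\N$, $B\ge2d$, $p\in[1,\infty]$, $q\in[2,\infty]$ and $c>0$ with $a>1$. Assume that $q=2$, or $a\le d$, or $d$ is a power of two dividing $B$. Let $\e_p=\e_p(L)\in(0,1]$ satisfy $\ln\ln(16/\e_p)=o(L)$. For each fixed $t>0$ and all sufficiently large $L$, the class of $\tanh$ networks with these parameters has the following properties.
\begin{enumerate}
\item If $t<\gamma$, then under every quantizer with threshold $\e_p$, every adaptive randomized algorithm using $m\le t^{dL}$ samples has worst-case $L^p$ error at least
\[
\frac{cB^{1-1/q}\sqrt{1-a^{-2}}}{4}\,(8m)^{-1/p}.
\]
\item If $t>\gamma$, then $t^{dL}$ samples suffice for uniform error $10\e_p$ under the quantizer that sets values in $[-\e_p,\e_p]$ to zero and keeps all others. If $t>e^{1/e}\gamma$, the same holds under every quantizer with rounding error at most $\e_p$.
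\end{enumerate}
\end{theorem}

Taking $\e_p=e^{-L^2}$ shows that, for every $p$, the first statement is false for all $t>\gamma$. Theorems~\ref{thm:lower} and~\ref{thm:upper} are non-asymptotic versions for all $q\in[1,\infty]$ and all $B\ge 2d$.

Besides the range, the theorem improves \eqref{eq:old} in three respects. The factor $(\Omega/(2\sqrt s))^{s/p}$ becomes $2^{-1/p}$, which also removes the dependence on $B^{1/q}/c$ whose elimination was left open in~\cite{GT}. The amplitude grows from $c$ to $cB^{1-1/q}$, the order of the largest value attained in the class. Finally, the number of layers spent on the precision drops from $O(\ln(1/\e_p))$ to $O(\ln\ln(1/\e_p))$.

The gain is already visible for small networks. For $p=q=\infty$, $c=2$, $d=15$, $B=45$, $L=12$ and $\e_p=10^{-69}$, the bound reported in~\cite{GT} is an error of $0.49$ for $m\le10^{71}$. In Claim~\ref{cl:example} we obtain an error of $22$ for $m\le10^{144}$.

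Our upper bound also separates the two activations. For $a,d\ge3$ we have $e^{1/e}\gamma<a$. In this regime, uniform recovery of $\tanh$ networks from rounded values needs exponentially fewer samples than that of ReLU networks from exact values.

\section{Preliminaries}

The setting is that of~\cite{GT}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\ell^q}$ for the entrywise norm, and $\|\cdot\|_\infty$ for the uniform norm on $[0,1]^d$. The unit ball of $\R^s$ has volume $\omega_s$, and $1_{n\times k}$ is the all-ones matrix. We put $\sigma_a(t)=\tanh(at)$ and denote its $n$-th iterate by $\sigma_a^{\,n}$. Throughout, $q\in[1,\infty]$, $L\ge2$, $B\ge2d$ and $a>1$, where $a$ and the other constants are given in Table~\ref{tab}. The constant $\tilde c=B^{1-2/q}c$ of~\cite{GT} satisfies $\tilde c\le a$, with equality for $q\ge2$.

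\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol}&\textbf{Definition}\\
\midrule
$r$&$\min\{q,2\}$\\
$n_0,\ n_1$&$B$ and $\lfloor B/d\rfloor$ if $q\ge2$; both equal to $1$ if $q<2$\\
$a,\ R,\ \zeta$&$a=c\,n_0^{1-2/q},\quad R=c\,n_0^{1-1/q},\quad \zeta=\sqrt{1-a^{-2}}$\\
$\lambda$&$c\,n_1^{1-2/q}\big/\min\{\|O\|_{\ell^q}: O\in\R^{d\times d}\text{ orthogonal}\}$\\
$\gamma_-$&$\max\{\sqrt a,\lambda\}$\\
$\gamma$&$\max\{\sqrt a,\,a\,d^{-1/r}\}$\\
$\gamma_+$&$\gamma\,\exp\big(\frac{2}{er}\min\{1,a^{r/2}/d\}\big)$\\
$w,\ \tau$&$w=\min\{\frac14,\frac12cB^{-2/q}\},\quad \tau=\lceil\log_a(24d^3/(w^4\zeta))\rceil$\\
\bottomrule
\end{tabular}
\caption{Constants used in the paper. None depends on $L$, $m$, $p$ or $\e_p$.}
\label{tab}
\end{table}

\subsection{Adaptive (randomized) algorithms}

\begin{definition}[Algorithms and optimal error]
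Let $Q\colon\R\to\R$. A deterministic method with $m$ samples chooses $x_1,\dots,x_m\in[0,1]^d$, where $x_i$ may depend on the values $Q(u(x_l))$ with $l<i$. It returns an element of $L^p=L^p([0,1]^d)$ that depends only on the points and the observed values.

A randomized method is a family $(A_\omega)$ of deterministic methods, indexed by a probability space, in which $A_\omega$ uses $\mathbf m(\omega)$ samples. We require that $\mathbf m$ and all maps $\omega\mapsto A_\omega(u)$ be measurable. We set
\[
\err^{MC}_{m,Q}(U,L^p):=\inf_{(A_\omega):\ \mathbb E\mathbf m\le m}\ \sup_{u\in U}\ \mathbb E\|u-A_\omega(u)\|_{L^p}.
\]
\end{definition}

\subsection{Quantization map}

\begin{definition}[Quantizers]
A quantizer with threshold $\e_p>0$ is a map $Q\colon\R\to\R$ that vanishes on $[-\e_p,\e_p]$. We call it \emph{accurate} if $|Q(t)-t|\le\e_p$ for all $t$. The \emph{flush-to-zero} quantizer is the one with $Q(t)=t$ for $|t|>\e_p$.
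\end{definition}

\subsection{Neural network classes}

\begin{definition}[Class of neural networks]
The class $\HH=\HH^q_{(d,B,\dots,B,1),c}$ consists of the functions
\[
\phi^L\circ\tanh\circ\,\phi^{L-1}\circ\dots\circ\tanh\circ\,\phi^1\colon[0,1]^d\to\R,\qquad\phi^\ell(z)=W_\ell z+b_\ell,
\]
with $L-1$ hidden layers of width $B$, in which every layer is \emph{admissible}, meaning that $\|W_\ell\|_{\ell^q}\le c$ and $\|b_\ell\|_{\ell^q}\le c$.
\end{definition}

In all constructions, weights and biases that are not mentioned are zero.

\section{Main result}

We first state the lower bound. Of the $L$ layers, $k$ are used for squaring and for suppressing the tail. Each further layer multiplies the sampling budget by $\gamma_-^d$.

\begin{theorem}[Main result: lower bound]\label{thm:lower}
Let $p\in[1,\infty]$, let $\HH\subset U\subset C([0,1]^d)$, and let $Q$ be any quantizer with threshold $\e_p>0$. Choose $\nu\in\N$ with $R\exp(-2^\nu a/16)\le\e_p$, and put $k:=3+(\nu+1)(\tau+2)$. Then
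\[
\err^{MC}_{m,Q}(U,L^p)\ge\frac{R\zeta}{4}\,(8m)^{-1/p}
\qquad\text{for all } m\in\N \text{ with }\ m\le\Big(\frac{w}{8d}\,\gamma_-^{\,L-k}\Big)^d.
\]
\end{theorem}

\begin{theorem}[Main result: upper bound]\label{thm:upper}
For $0<\e_p\le1$ and $\Gamma\ge1$ define
\[
H:=2LB^2\ln\frac{5LB^2a^L}{\e_p},\qquad
V(\Gamma):=\Big(10^4\sqrt d\,a^2L^2\log_2\Big(\frac{16}{\e_p}\Big)\,\Gamma^L\Big)^d .
\]
There is a deterministic method that recovers every $u\in\HH$ with uniform error at most $10\e_p$ and uses at most
\begin{enumerate}
\item $3HV(\gamma)$ samples under the flush-to-zero quantizer;
\item $3HV(\gamma_+)$ non-adaptive samples under any given accurate quantizer.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
The complete proofs are in Subsections~\ref{sub:lower} and~\ref{sub:upper}. For the lower bound we build a network that is at least $R\zeta/2$ on a small ball, and at most $\e_p$ in modulus outside a concentric ball of at most twice the volume. An algorithm is likely to miss such a bump if its center is random.

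For the upper bound we show that each network stays close to its value at any given point on a set of measure about $\gamma^{-dL}$. This set may be thin and curved, and we parametrize it one layer at a time. It follows that about $\gamma^{dL}$ points detect every network that is not uniformly small. The same argument applies to two networks side by side, with $\gamma_+$ in place of $\gamma$.
\end{proof}

\begin{remark}[Agreement of the bases]\label{rem:bases}
We have $\gamma_-=\gamma$ in each of the following cases: $q\le2$; $a^{r/2}\le d$; or $d$ divides $B$ and a Hadamard matrix of order $d$ exists. In all cases $\frac{\sqrt2}{3}\gamma\le\gamma_-\le\gamma$.

Indeed, for $q\le2$ the identity minimizes $\|O\|_{\ell^q}$, so $\lambda=ad^{-1/q}$. For $q\ge2$, H\"older's inequality gives $\|O\|_{\ell^q}\ge d^{2/q-1/2}$, with equality for a normalized Hadamard matrix. The orthogonal Hartley matrix, with entries $d^{-1/2}(\cos\frac{2\pi il}{d}+\sin\frac{2\pi il}{d})$, exceeds this value by a factor of at most $\sqrt2$. It remains to note that $\frac23B\le n_1d\le B$.

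Theorem~\ref{thm:simple} now follows. Under its assumptions one can take $k=o(L)$, and we have $3HV(\Gamma)=\Gamma^{dL}e^{o(L)}$ and $\gamma_+\le e^{1/e}\gamma$.
\end{remark}

\begin{remark}[Dependence on the precision]
One can choose $\nu$ proportional to $L$ while keeping $k\le L/2$. Hence exponentially many samples remain necessary for $\e_p=\exp(-2^{\theta L})$, where $\theta>0$ does not depend on $L$. The bound \eqref{eq:old} requires $\ln(1/\e_p)=O(L)$.
\end{remark}

\begin{remark}[Remaining gaps]
When $\gamma_-=\gamma$, the two theorems identify the best base for a lower bound that holds for all quantizers, which is the form of the theorem in~\cite{GT}. For a particular accurate quantizer, such as uniform rounding, we only place the base in $[\gamma_-,\gamma_+]$. We have also not optimized $k$, so at small depth \eqref{eq:old} may apply while Theorem~\ref{thm:lower} is void. Claim~\ref{cl:example} treats one such architecture directly.
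\end{remark}

\section{Auxiliary results and proofs}

\subsection{Iterated tanh and squaring}

Sharpening by iterates of $\sigma_a$, and the use of pairs of neurons to form an even function, come from~\cite{GT}. We analyze the iterates through their inverse squares. This retains the full gain of each layer and works for vectors too.

\begin{lemma}[Inverse squares]\label{lem:iter}
Let $z\in\R^n\setminus\{0\}$, $\kappa>0$, and let $O$ be orthogonal. Put $v_0=\tanh z$ and $v_{l+1}=\tanh(\kappa Ov_l)$. Then
\[
0\le|v_j|^{-2}-(\kappa^j|z|)^{-2}\le\sum_{l=0}^j\kappa^{-2l}.
\]
For $n=1$, the lower bound improves to $\frac23\sum_{l=0}^j\kappa^{-2l}$.
\end{lemma}

\begin{proof}
Comparing power series gives $1\le\sinh(t)/t\le e^{t^2/6}$, so $t^{-2}-\frac13\le\sinh(t)^{-2}\le t^{-2}$. Since $\coth^2=1+\sinh^{-2}$, we obtain
\begin{equation}\label{eq:coth}
t^{-2}+\tfrac23\le\coth^2t\le t^{-2}+1\qquad(t\ne0).
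\end{equation}
For a vector $z$ this yields $|z|^2\ge|\tanh z|^2\ge\sum_iz_i^2/(1+z_i^2)\ge|z|^2/(1+|z|^2)$. Equivalently, $0\le|\tanh z|^{-2}-|z|^{-2}\le1$. Both statements follow by induction on $j$.
\end{proof}

For integers $i\ge0$, define the odd increasing function
\[
S_i(t):=\zeta^{-1}\sigma_a^{\,\tau+i}\big(\tanh(\zeta a^{-\tau-i}t)\big).
\]
Since $a^\tau\ge24$, the number $\zeta^2\sum_{l=0}^{\tau+i}a^{-2l}$ lies in $[0.9,1]$. Lemma~\ref{lem:iter} therefore gives
\begin{equation}\label{eq:S}
t^{-2}+0.6\le S_i(t)^{-2}\le t^{-2}+1\qquad(t\neq0).
\end{equation}

Next, let $b>0$ and $T=\tanh b$. The addition formula gives
\begin{equation}\label{eq:g}
g_b(z):=2T-\tanh(b+z)-\tanh(b-z)=\frac{2T(1-T^2)}{\coth^2z-T^2},
\end{equation}
with $g_b(0)=0$. We take $b=w\le\frac14$, so that $T\le\frac14$ and $2T(1-T^2)\ge w$. For a vector $F=(F^{(1)},\dots,F^{(n)})$ put
\[
\NN(F):=\frac{\sum_{l=1}^ng_w(w\zeta F^{(l)})}{2T(1-T^2)w^2\zeta^2}.
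\]
By \eqref{eq:coth}, $z^{-2}\le\coth^2z-T^2\le z^{-2}+1$, and hence
\begin{equation}\label{eq:N}
\frac{|F|^2}{1+|F|^2/16}\le\NN(F)\le|F|^2 .
\end{equation}

We say that a hidden layer \emph{carries} a scalar function $F$ if $n_0$ of its neurons have the value $\zeta F$. Every layer whose weights and biases are at most $2w$ in modulus is admissible.

\begin{lemma}[Squaring block]\label{lem:block}
Suppose a hidden layer contains neurons with values $\zeta F^{(l)}-\theta$ for $l\in[n]$, where $n\le d$ and $\theta\in[0,1]$ is a constant. Let $i\ge0$ and $|\alpha|,|\beta|\le24d^2a^i$. Then one can append $\tau+i+2$ admissible hidden layers, the last of which carries $S_i(\alpha\NN(F)+\beta)$.
\end{lemma}

\begin{proof}
The first new layer consists of the $2n\le B$ neurons $\tanh(w\pm w\zeta F^{(l)})$. Its weights are $\pm w$ and its biases are $w\pm w\theta$.

The second layer consists of $n_0$ neurons with preactivation $\zeta a^{-\tau-i}(\alpha\NN(F)+\beta)$, which is an affine function of the first layer. By the choice of $\tau$, its weights are at most $24d^2/(a^\tau w^3\zeta)\le w/d$ in modulus. Its biases are at most $2nT\cdot w/d+w^4\le2w$ in modulus.

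The other $\tau+i$ layers have no bias and use the matrix $\frac a{n_0}1_{n_0\times n_0}$, whose $\ell^q$ norm is $c$. Each of them applies $\sigma_a$.
\end{proof}

\subsection{Construction of the bump}

We make the tail small by repeated squaring. Obtaining doubly exponential accuracy by composition is a classical idea, familiar from Newton's method and used for rational networks in~\cite{BNT}. Here it has to be done under the norm constraint and without lowering the bump.

\begin{theorem}[Bump networks]\label{thm:bump}
Let $\nu\in\N$, $j\ge0$ and $L=j+3+(\nu+1)(\tau+2)$. Let $s\in[d]$, $y\in[0,1]^s$ and $h\ge1/(4w\gamma_-^{\,j})$. Write $\varrho(x)=|(x_1,\dots,x_s)-y|$. There is $\Phi_y\in\HH$ such that
\begin{enumerate}
\item $\Phi_y(x)\ge R\zeta/2$ if $\varrho(x)\le(1-\frac1{2d})h$;
\item $|\Phi_y(x)|\le R\exp(-2^\nu a/16)$ if $\varrho(x)\ge h$.
\end{enumerate}
\end{theorem}

\begin{proof}
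We call $x$ \emph{inner} in the first case and \emph{outer} in the second. Put $(j_1,j_2)=(j,0)$ if $\lambda>\sqrt a$, and $(j_1,j_2)=(0,j)$ otherwise. Thus $\lambda^{j_1}a^{j_2/2}=\gamma_-^{\,j}$. Define
\[
t_0:=(6d\,a^{j_2})^{-1/2},\qquad
\alpha_0:=\frac{\zeta t_0}{\lambda^{j_1}h}=\frac{\zeta}{\sqrt{6d}\,\gamma_-^{\,j}h}\le2w .
\]

\textbf{Step 1: Vector amplification.}
The first layer holds $n_1$ copies of the vector
\[
v_0=\tanh\big(\alpha_0(x_1-y_1,\dots,x_s-y_s,0,\dots,0)\big)\in\R^d.
\]
Let $O$ attain the minimum in the definition of $\lambda$. The matrix $\frac\lambda{n_1}1_{n_1\times n_1}\otimes O$ has $\ell^q$ norm $c$. Applying it in $j_1$ layers produces copies of $v_{l+1}=\tanh(\lambda Ov_l)$.

Put $F=v_{j_1}/\zeta$ and $t=t_0\varrho(x)/h$. Since $j_1=0$ or $\lambda^2>a$, we have $\zeta^2\sum_{l=0}^{j_1}\lambda^{-2l}\le\zeta^2/(1-a^{-1})\le2$. Lemma~\ref{lem:iter} gives $t^{-2}\le|F|^{-2}\le t^{-2}+2$ for $t>0$, and $F=0$ for $t=0$. By \eqref{eq:N},
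\[
\frac{t^2}{1+3t^2}\le\NN(F)\le t^2 .
\]

\textbf{Step 2: Thresholding.}
Let $Y:=4d-3-4d\,\NN(F)/t_0^2$. At inner points, $Y\ge4d-3-4d(1-\frac1{2d})^2\ge0$. At outer points, $\NN(F)\ge t_0^2(1-3t_0^2)\ge t_0^2(1-\frac1{2d})$, so $Y\le-1$. By \eqref{eq:S}, for every $i$,
\[
S_i(Y)\ge0\ \text{ at inner points},\qquad -1.3\le S_i(Y)\le-1/\sqrt2\ \text{ at outer points}.
\]
Since $4d/t_0^2=24d^2a^{j_2}$, Lemma~\ref{lem:block} realizes $S_i(Y)$ for any $i\ge j_2$.

If $a<4$, we take $i=j_2+1$ and put $F_0:=1+S_i(Y)$. At outer points, $\frac52|F_0|\le\frac34\le e^{-a/16}$.

If $a\ge4$, we take $i=j_2$, append one layer that applies $\sigma_a$, and put $F_0:=\zeta^{-1}\big(1+\sigma_a(\zeta S_i(Y))\big)$. Now $\zeta>0.96$. From $1-\tanh t\le2e^{-2t}$ we get $\frac52|F_0|\le5\zeta^{-1}e^{-\sqrt2a\zeta}\le6e^{-a}\le e^{-a/16}$ at outer points.

In both cases we have added $\tau+j_2+3$ layers, and the last one contains a neuron with value $\zeta F_0-\theta$, where $\theta\in\{\zeta,1\}$. At inner points, $F_0\ge1$.

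\textbf{Step 3: Repeated squaring.}
We apply Lemma~\ref{lem:block} another $\nu$ times to obtain $F_{l+1}:=S_0(\frac52\NN(F_l))$ for $0\le l<\nu$. If $F_l\ge\frac12$, then $\frac52\NN(F_l)\ge\frac8{13}$, so $F_{l+1}^{-2}\le\frac{169}{64}+1<4$. Hence $F_\nu\ge\frac12$ at inner points. On the other hand, \eqref{eq:S} and \eqref{eq:N} give $\frac52|F_{l+1}|\le(\frac52F_l)^2$. Hence $|F_\nu|\le\exp(-2^\nu a/16)$ at outer points.

The output row $\frac R{n_0}1_{1\times n_0}$ has $\ell^q$ norm $c$ and yields $\Phi_y=R\zeta F_\nu$. The depth is $1+j_1+(\tau+j_2+3)+\nu(\tau+2)+1=L$.
\end{proof}

\subsection{Completing the lower bound}\label{sub:lower}

The next lemma is the averaging argument of~\cite{BGV,GT}. We allow the bumps to overlap, which avoids the loss caused by packing balls in high dimension.

\begin{lemma}[Averaging over centers]\label{lem:avg}
Let $U$ and $Q$ be as in Theorem~\ref{thm:lower}. Let $s\in[d]$ and $0<h<\frac12$ satisfy $m\,\omega_sh^s<\frac12(1-2h)^s$. Suppose that for every $y\in[h,1-h]^s$ there is $\Phi_y\in\HH$ with $\|\Phi_y\|_{L^p}\ge\Delta$ and with $|\Phi_y(x)|\le\e_p$ whenever $|(x_1,\dots,x_s)-y|\ge h$. Then $\err^{MC}_{m,Q}(U,L^p)\ge\Delta/2$.
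\end{lemma}

\begin{proof}
Divide $[h,1-h]^s$ into congruent cubes of diameter $\delta$, and let $\mathcal Y$ be the set of their centers. A ball of radius $h$ contains a fraction of at most $\omega_s(h+\delta)^s/(1-2h)^s$ of $\mathcal Y$. We choose $\delta$ so small that this is at most $1/(2m)$.

Fix a randomized method and an outcome $\omega$, and run $A_\omega$ on $0\in\HH$. For a fraction of at least $1-\mathbf m(\omega)/(2m)$ of the centers $y$, we have $|\Phi_y|\le\e_p$ at all queried points. For such $y$, induction over the queries shows that $A_\omega(\Phi_y)=A_\omega(-\Phi_y)=A_\omega(0)$. The errors on $\Phi_y$ and $-\Phi_y$ then add up to at least $2\Delta$.

Thus the mean error of $A_\omega$ over the finite family $(\pm\Phi_y)_{y\in\mathcal Y}$ in $\HH$ is at least $(1-\mathbf m(\omega)/(2m))\Delta$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
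The condition on $m$ implies $j:=L-k>0$ and
\[
h_0:=\frac1{4w\gamma_-^{\,j}}\le\frac{m^{-1/d}}{32d}.
\]
In particular, $\omega_dh_0^d\le(2h_0)^d\le1/(4m)$. Let $s\in[d]$ be minimal with $\omega_sh_0^s\le1/(4m)$, and define $h\ge h_0$ by $\omega_sh^s=1/(4m)$.

We claim that $h<1/(4s)$. For $s=1$ we have $h=1/(8m)$. For $s\ge2$, minimality gives $\omega_sh^s<\omega_{s-1}h_0^{s-1}$. Inscribing a double cone in the ball shows that $\omega_s\ge2\omega_{s-1}/s$. Therefore
\[
h^s<\tfrac s2(32s)^{1-s}=16s^2\,8^{-s}(4s)^{-s}\le(4s)^{-s}.
\]
It follows that $(1-2h)^s\ge1-2sh>\frac12$, so Lemma~\ref{lem:avg} applies to the networks of Theorem~\ref{thm:bump}. For $y\in[h,1-h]^s$, the inner points in $[0,1]^d$ have measure $(1-\frac1{2d})^s/(4m)\ge1/(8m)$. We may thus take $\Delta=\frac12R\zeta(8m)^{-1/p}$.
\end{proof}

\begin{claim}[Numerical example]\label{cl:example}
Let $q=\infty$, $c=2$, $d=15$, $B=45$, $L=12$, and let $Q$ have threshold $10^{-69}$. Then $\err^{MC}_{m,Q}(\HH,L^\infty)\ge22$ for all $m\le10^{144}$.
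\end{claim}

\begin{proof}
Let $O$ be an orthogonal $16\times16$ matrix with entries $\pm\frac14$. Layers $1$ to $7$ hold two copies of $v_0=\tanh(2(x-y,0))$ and of $v_{l+1}=\tanh(16Ov_l)$, $0\le l\le5$. All nonzero weights are $\pm2$. With $z=16Ov_6$ and $\tanh b=0.4$, layer $8$ holds the $32$ neurons $\tanh(b\pm z_i)$ and $13$ neurons with the constant value $\tanh2$.

All neurons of layer $9$ equal $F=\tanh(-2\sum_ig_b(z_i))$. The constant term $-25.6$ is available because $2+26\tanh2>25.6$. All neurons of layer $10$ equal $\sigma_{90}(F)$. Layer $11$ holds $22$ copies of $\sigma_{90}^{\,2}(F)$ and $23$ constant neurons. Since $2+46\tanh2>44$, we can output $\Phi_y=44(1+\sigma_{90}^{\,2}(F))$. Then $\Phi_y(y)=44$.

Let $|x-y|\ge h:=2^{-32}$. Lemma~\ref{lem:iter} gives $|\tanh z|^{-2}\le(2\cdot16^7h)^{-2}+2=66$. By \eqref{eq:g}, $2\sum_ig_b(z_i)\ge1.344/66$, and so $F\le-0.02$. Hence $\sigma_{90}(F)\le-0.94$ and $0\le\Phi_y(x)\le88e^{-169}<10^{-69}$. Finally, $\omega_{15}<1$ and $10^{144}h^{15}<\frac13$, so Lemma~\ref{lem:avg} applies with $s=15$ and $\Delta=44$.
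\end{proof}

\subsection{Volume of superlevel sets}

For a real matrix $A$ with singular values $s_1\ge s_2\ge\dots$, extended by zeros, put $\pi_j(A)=s_1\cdots s_j$ and $\pi_0(A)=1$. Thus $\pi_j(A)$ is the largest factor by which $A$ expands $j$-dimensional volume. We will see that a layer with derivative $A$ can reduce the volume of a bump by at most
\[
\Pi(A):=\max\Big\{1,\ \pi_d(A),\ \max_{1\le j\le d-1}\pi_j(A)\,\pi_1(A)^{(d-1-j)/2}\Big\}.
\]
Note that $\Pi(AC)\le\Pi(A)$ whenever $\|C\|\le1$.

\begin{lemma}[Cost of one layer]\label{lem:Pi}
Let $W,W'$ have at most $B$ rows and columns and $\ell^q$ norm at most $c$. Then $\|W\|\le a$ and $\Pi(W)\le\gamma^d$. The block diagonal matrix $W\oplus W'$ satisfies $\Pi(W\oplus W')\le\gamma_+^d$.
\end{lemma}

\begin{proof}
We first note that $\sum_is_i(W)^r\le a^r$. For $q\ge2$ this is H\"older's inequality for the Frobenius norm. For $q<2$, concavity gives $\operatorname{tr}(W^\top W)^{q/2}\le\sum_l((W^\top W)_{ll})^{q/2}\le\|W\|_{\ell^q}^q$. In particular $\|W\|\le a$, and $\pi_d(W)\le(ad^{-1/r})^d$ by the AM--GM inequality.

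For $1\le j\le d-1$ put $n=j-1$, $\alpha=(d-n)/2$ and $\beta=(d+n)/2$. The corresponding term of $\Pi(W)$ is $s_1^\alpha s_2\cdots s_{n+1}$. Apply the AM--GM inequality to $s_1^r/\alpha,s_2^r,\dots,s_{n+1}^r$ with weights $\alpha,1,\dots,1$, whose sum is $\beta$. It bounds the logarithm of this term by
\[
f(n):=\beta\ln a+\tfrac1r(\alpha\ln\alpha-\beta\ln\beta).
\]
The function $f$ is convex on $[0,d]$, because $f''=\frac1{4r}(\frac1\alpha-\frac1\beta)\ge0$. Its values at the endpoints are $f(0)=d\ln\sqrt a$ and $f(d)=d\ln(ad^{-1/r})$. Hence $\Pi(W)\le\gamma^d$.

For $W\oplus W'$ we have $\pi_1\le a$ and $\pi_j\le(2a^r/j)^{j/r}$. Put $t=a^{r/2}/d$, so that $\gamma=\sqrt a\max\{1,t\}^{1/r}$. For $j\in[d]$ and $\theta=j/d$, the term of $\Pi$ with index $j$ is at most
\[
\pi_j\,a^{(d-j)/2}\le a^{d/2}(2t/\theta)^{\theta d/r}.
\]
We use $(x/\theta)^\theta\le e^{x/e}$. It gives $(2t/\theta)^\theta\le e^{2t/e}$ for $t\le1$, and $(2t/\theta)^\theta\le te^{2/e}$ for $t>1$. This proves the last statement.
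\end{proof}

The next lemma is the core of the upper bound. Its proof uses successive reparametrizations, in the spirit of the graph transform and of Yomdin's work on volume growth~\cite{Yomdin}. Nonlinear errors in the directions that the input can still control are absorbed by a change of variables. The remaining errors are quadratic, so their amplification enters only through a square root.

Let $\BB$ be the open unit ball of $\C^d$. We call a holomorphic map \emph{real} if it sends real points to real points.

\begin{lemma}[Reparametrization]\label{lem:chart}
Let $K\ge1$, $N_0=d$ and $z_0\in\R^d$. For $\ell\in[L]$, let $G_\ell$ be a real holomorphic map from $\{z\in\C^{N_{\ell-1}}:|z-z_{\ell-1}|<\frac12\}$ to $\C^{N_\ell}$, and put $z_\ell:=G_\ell(z_{\ell-1})$ and $A_\ell:=G_\ell'(z_{\ell-1})$. Assume that
\[
\|A_\ell\|\le K,\qquad\|G_\ell'(z)-A_\ell\|\le K|z-z_{\ell-1}| .
\]
Then there is a real holomorphic map $\psi\colon\BB\to z_0+\BB$ with $\psi(0)=z_0$ such that
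\begin{enumerate}
\item $G_L\circ\dots\circ G_1\circ\psi$ is defined on $\BB$ and stays within distance $\frac18$ of $z_L$;
\item every compact $E\subset\BB\cap\R^d$ satisfies
\[
\vol\psi(E)\ge(32K^2L^2)^{-d}\prod_{\ell=1}^L\Pi(A_\ell)^{-1}\,\vol E .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=1/(4L)$ and $\eta=1/(16K^2L^2)$.

\textbf{Step 1: Linear data.}
We define real $N_\ell\times d$ matrices $M_\ell$ with $\|M_\ell\|\le1$, starting from $M_0=I$. Given $M_{\ell-1}$, let $Z_\ell:=A_\ell M_{\ell-1}$. Choose an orthonormal basis $\xi_1,\dots,\xi_d$ of $\R^d$ such that the vectors $Z_\ell\xi_i$ are orthogonal, with lengths $t_1\ge\dots\ge t_d\ge0$. Let $P_\ell$ be the orthogonal projection onto the span of those $Z_\ell\xi_i$ with $t_i\ge1$. Inverting $Z_\ell$ on this span gives a matrix $Z_\ell^+$ with
\[
Z_\ell Z_\ell^+=P_\ell,\qquad\|Z_\ell^+\|\le1 .
\]
Define a number $\rho_\ell$, a $d\times d$ matrix $\Lambda_\ell$, and $M_\ell$ by
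\[
\rho_\ell:=\max\{1,\|(I-P_\ell)A_\ell\|\},\qquad
\Lambda_\ell\xi_i:=\frac{\sqrt{\rho_\ell}}{\max\{\sqrt{\rho_\ell},t_i\}}\,\xi_i,\qquad
M_\ell:=\frac{1-\delta}{\sqrt{\rho_\ell}}Z_\ell\Lambda_\ell .
\]
Then $\|\Lambda_\ell\|\le1$ and $\|M_\ell\|\le1$.

\textbf{Step 2: The loss in one layer.}
We claim that
\begin{equation}\label{eq:loss}
\frac{\rho_\ell^{d/2}}{\det\Lambda_\ell}\le\Pi(A_\ell).
\end{equation}
We omit the index $\ell$ and write $\pi_j=\pi_j(A)$. Let $n$ be the number of indices with $t_i>\sqrt\rho$, and let $X=t_1\cdots t_n$. The left side of \eqref{eq:loss} equals $X\rho^{(d-n)/2}$. The orthogonal vectors $Z\xi_1,\dots,Z\xi_n$ are images under $A$ of vectors of length at most one, so $X\le\pi_n$. This settles the case $n=d$. It also settles the case $\rho=1$, since $n\ge1$ implies $\pi_1>1$ and hence $\pi_n\le\Pi(A)$.

Now let $n<d$ and $\rho>1$. Choose a unit vector $\xi$ with $|(I-P)A\xi|=\rho$. The vectors $Z\xi_1,\dots,Z\xi_n$ lie in the range of $P$, so $A\xi$ has distance at least $\rho$ from their span. Adding $A\xi$ to these vectors gives $X\rho\le\pi_{n+1}$. Also $\rho\le\pi_1$. Therefore
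\[
X\rho^{(d-n)/2}\le
\begin{cases}
\sqrt{\pi_{d-1}\pi_d}&\text{if }n=d-1,\\
\pi_{n+1}\,\pi_1^{(d-n-2)/2}&\text{if }n\le d-2.
\end{cases}
\]
Both expressions are at most $\Pi(A)$, which proves \eqref{eq:loss}.

\textbf{Step 3: Nonlinear correction.}
Define radii backwards by $\eta_L=\eta$ and $\eta_{\ell-1}=\eta_\ell/\sqrt{\rho_\ell}$, so that $\eta_\ell\le\eta$ for all $\ell$. We construct real holomorphic maps $\psi_\ell$ and $e_\ell$ on $\BB$ such that
\begin{equation}\label{eq:ind}
G_\ell\circ\dots\circ G_1(\psi_\ell(v))=z_\ell+\eta_\ell\big(M_\ell v+e_\ell(v)\big),
\qquad e_\ell(0)=0,\qquad\Lip(e_\ell)\le4K\ell\,\eta_\ell .
\end{equation}
We start with $\psi_0(v)=z_0+\eta_0v$ and $e_0=0$.

Assume \eqref{eq:ind} for $\ell-1$. The map $y(v)=M_{\ell-1}v+e_{\ell-1}(v)$ is $2$-Lipschitz and satisfies $|y|\le2$. On $\{|y|\le2\}$, the remainder
\[
J(y):=\eta_{\ell-1}^{-1}\big(G_\ell(z_{\ell-1}+\eta_{\ell-1}y)-z_\ell\big)-A_\ell y
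\]
is defined and $2K\eta_{\ell-1}$-Lipschitz. With $\tilde e:=A_\ell e_{\ell-1}+J\circ y$ we get
\[
G_\ell\circ\dots\circ G_1(\psi_{\ell-1}(v))=z_\ell+\eta_{\ell-1}\big(Z_\ell v+\tilde e(v)\big).
\]
Here $\tilde e(0)=0$, and
\[
\Lip(\tilde e)\le4K^2L\eta=\delta,\qquad
\Lip\big((I-P_\ell)\tilde e\big)\le4K\big((\ell-1)\rho_\ell+1\big)\eta_{\ell-1}\le4K\ell\rho_\ell\,\eta_{\ell-1}.
\]

Put $\chi(v):=v+Z_\ell^+\tilde e(v)$. Then
\begin{equation}\label{eq:absorb}
Z_\ell v+\tilde e(v)=Z_\ell\chi(v)+(I-P_\ell)\tilde e(v).
\end{equation}
For $|v'|<1-\delta$, the map $v\mapsto v'-Z_\ell^+\tilde e(v)$ is a contraction of the closed ball of radius $|v'|/(1-\delta)$. Its fixed point defines a $(1-\delta)^{-1}$-Lipschitz inverse $\chi^{-1}\colon(1-\delta)\BB\to\BB$. This inverse is real holomorphic, because it is the uniform limit of the iterates started at $0$. Consequently
\[
\varphi_\ell(v):=\chi^{-1}\big((1-\delta)\Lambda_\ell v\big)
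\]
is a real holomorphic, $1$-Lipschitz self-map of $\BB$ that fixes $0$. By \eqref{eq:absorb}, the maps
\[
\psi_\ell:=\psi_{\ell-1}\circ\varphi_\ell,\qquad e_\ell:=\rho_\ell^{-1/2}(I-P_\ell)\,\tilde e\circ\varphi_\ell
\]
satisfy the identity in \eqref{eq:ind}. Moreover, $\Lip(e_\ell)\le4K\ell\sqrt{\rho_\ell}\,\eta_{\ell-1}=4K\ell\eta_\ell$, which closes the induction.

\textbf{Step 4: Volume.}
Let $\psi=\psi_L$. The first statement follows from \eqref{eq:ind} and $2\eta\le\frac18$. For compact real $E$, the $(1+\delta)$-Lipschitz map $\chi$ of step $\ell$ sends $\varphi_\ell(E)$ onto $(1-\delta)\Lambda_\ell E$. Hence $\vol\varphi_\ell(E)\ge(1-2\delta)^d\det\Lambda_\ell\,\vol E$. Since $(1-2\delta)^L\ge\frac12$ and $\eta_0=\eta\prod_\ell\rho_\ell^{-1/2}$, we obtain
\[
\vol\psi(E)\ge(\eta/2)^d\prod_{\ell=1}^L\frac{\det\Lambda_\ell}{\rho_\ell^{d/2}}\ \vol E .
\]
The second statement now follows from \eqref{eq:loss}.
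\end{proof}

To handle the boundary of the cube, we substitute $x(\theta)_i:=(1+\cos\theta_i)/2$. Let $\mu$ be the law of $x(\theta)$ when $\theta$ is uniform on a translate of $[-\pi,\pi]^d$. By periodicity, $\mu$ does not depend on the translate.

\begin{theorem}[Superlevel sets]\label{thm:level}
Let $0<\e_p\le1$. Let either $u\in\HH$ and $\Gamma=\gamma$, or $u\in\HH-\HH$ and $\Gamma=\gamma_+$. If $\|u\|_\infty\ge\e_p$, then
\[
\mu\big\{x:|u(x)|\ge\tfrac12\|u\|_\infty\big\}\ge1/V(\Gamma).
\]
\end{theorem}

\begin{proof}
Let $M=\|u\|_\infty$, and choose $z_0\in\R^d$ with $|u(x(z_0))|=M$. For $u\in\HH$, put $G_1(\theta)=W_1x(\theta)+b_1$ and $G_\ell(z)=W_\ell\tanh z+b_\ell$ for $\ell\ge2$. For a difference, run the two networks side by side on the same input $\theta$, so that $G_L$ has two outputs.

At real points, $|\tanh'|\le1$ and $\|x'(\theta)\|\le\frac12$. Hence $A_\ell=W_\ell C_\ell$, respectively $A_\ell=(W_\ell\oplus W_\ell')C_\ell$, with $\|C_\ell\|\le1$. Lemma~\ref{lem:Pi} gives $\Pi(A_\ell)\le\Gamma^d$. On the strip $|\operatorname{Im}t|\le\frac12$ we have $|\tanh''t|\le2/\cos^2\frac12<3$ and $|\cos t|\le\cosh\frac12<2$. Thus Lemma~\ref{lem:chart} applies with $K=3a$.

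It follows that $f(v):=u(x(\psi(v)))$ extends holomorphically to $\BB$ with $|f-f(0)|\le1$. Moreover, $|f(0)|=M$, and $|f|\le M$ at real points. Fix a real unit vector $v$ and let $n=\lceil\log_2(8/\e_p)\rceil$. Let $f_n$ be the Taylor polynomial of degree $n$ of $t\mapsto f(tv)$. By Cauchy's estimate,
\[
|f(tv)-f_n(t)|\le2^{-n}\le M/8\qquad\text{for }|t|\le\tfrac12 .
\]
So $|f_n|\le9M/8$ on $[-\frac12,\frac12]$. Bernstein's inequality for polynomials gives
\[
|f_n'(t)|\le\frac{n\cdot9M/8}{\sqrt{1/4-t^2}}\le3nM\qquad\text{for }t\in[-\tfrac18,\tfrac18] .
\]
For real $|t|\le1/(8n)$ we conclude that $|f(tv)|\ge M-\frac38M-\frac18M=M/2$.

Hence $|f|\ge M/2$ on the closed real ball $E$ of radius $1/(8n)$, whose volume is at least $(4n\sqrt d)^{-d}$. Since $\psi(E)\subset z_0+[-\pi,\pi]^d$, the measure in question is at least
\[
(2\pi)^{-d}\vol\psi(E)\ge\big(2\pi\cdot288a^2L^2\cdot4n\sqrt d\;\Gamma^L\big)^{-d}\ge1/V(\Gamma).\qedhere
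\]
\end{proof}

\subsection{Completing the upper bound}\label{sub:upper}

A standard covering argument turns Theorem~\ref{thm:level} into a sampling inequality. The number $D$ of network parameters satisfies $D\le2LB^2$.

\begin{lemma}[Sampling inequality]\label{lem:sampling}
Let $0<\e_p\le1$, and let $(\mathcal F,\Gamma)$ be $(\HH,\gamma)$ or $(\HH-\HH,\gamma_+)$. There is a set $X\subset[0,1]^d$ of at most $2HV(\Gamma)+1$ points such that
\[
\|u\|_\infty\le2\max_{x\in X}|u(x)|+6\e_p\qquad\text{for all }u\in\mathcal F.
\]
\end{lemma}

\begin{proof}
Suppose the parameters of two admissible networks differ entrywise by at most $\delta$. Each layer multiplies the Euclidean distance between their preactivations by at most $a$ and adds at most $\sqrt B(B+1)\delta\le2B^2\delta$. The outputs therefore differ by at most $2LB^2a^{L-1}\delta$.

All parameters lie in $[-a,a]$. Divide $[-a,a]^D$ into cubes of side at most $\e_p/(2LB^2a^{L-1})$, and pick one admissible parameter from each cube that contains one. This gives a uniform $\e_p$-net of $\HH$ with at most $(5LB^2a^L/\e_p)^D\le e^H$ elements. Hence $\mathcal F$ has a $2\e_p$-net $\mathcal F_0\subset\mathcal F$ with at most $e^{2H}$ elements.

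Draw $\lfloor2HV(\Gamma)\rfloor+1$ independent points from $\mu$. If $u_0\in\mathcal F_0$ and $\|u_0\|_\infty\ge\e_p$, then by Theorem~\ref{thm:level} the points all miss $\{|u_0|\ge\frac12\|u_0\|_\infty\}$ with probability less than $e^{-2H}$. By the union bound, some outcome $X$ satisfies $\|u_0\|_\infty\le\max\{\e_p,2\max_X|u_0|\}$ for all $u_0\in\mathcal F_0$. Approximating $u$ by such a $u_0$ within $2\e_p$ proves the lemma.
\end{proof}

We also use the following case of~\cite[Theorem~2]{Sontag}; see also~\cite[Corollary~1.6]{GT2}. Let $\mathcal O\subset\R^d$ be nonempty, open and connected, and let $\beta\colon\R^D\times\mathcal O\to\R$ be real analytic. Then there are $2D+1$ points of $\mathcal O$ such that any two functions $\beta(\vartheta,\cdot)$ and $\beta(\vartheta',\cdot)$ that agree at these points agree on $\mathcal O$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Accurate quantizers.}
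Sample on the set $X$ of Lemma~\ref{lem:sampling} for $\HH-\HH$, and return any $\hat u\in\HH$ that produces the observed data. Then $|u-\hat u|\le2\e_p$ on $X$, and so $\|u-\hat u\|_\infty\le10\e_p$.

\textbf{Flush-to-zero quantizer.}
Sample on the set $X$ of Lemma~\ref{lem:sampling} for $\HH$. If all observed values are at most $2\e_p$ in modulus, the same is true of the exact values. Then $\|u\|_\infty\le10\e_p$, and we return $0$.

Otherwise, pick $x\in X$ with $|u(x)|>2\e_p$. The function $u$ is $a^L$-Lipschitz, so $|u|>\e_p$ on the nonempty open convex set
\[
\mathcal O_x:=\{x'\in(0,1)^d:|x'-x|<\e_pa^{-L}\}.
\]
On this set the quantizer returns exact values. Query the $2D+1$ points that Sontag's theorem provides for $\mathcal O_x$ and the network realization map; they depend on $x$ but not otherwise on $u$. The answers determine $u$ on $\mathcal O_x$, and hence on $[0,1]^d$ by analyticity. We return $u$ itself. The total number of samples is at most $2HV(\gamma)+2D+2\le3HV(\gamma)$.
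\end{proof}

\end{document}
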